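# Weighted Graphs in Which Every Maximum Flow between Every Pair of Vertices Needs Many Long Paths

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm of [H. Nagamochi, T. Ishii and T. Ibaraki, A simple and constructive proof of a minimum cut algorithm, 1996] chooses two vertices of a weighted undirected graph and builds a maximum flow between them from at most $m$ augmenting paths, of total length $O(nm)$. We show that, in the worst case, no other choice of the vertices or the paths improves either bound by more than a constant factor. For $n\ge 20$ and $3n\le m\le n(n-1)/2$, we construct a graph with $n$ vertices, at most $m$ edges and integer weights of $O(m/n+\log n)$ bits. For every pair of its vertices, every sequence of augmentations from zero to a maximum flow contains $\Omega(m)$ paths of length $\Omega(n)$. For each $n\ge3$, we also give exponentially large weights on the complete graph under which every maximum flow between any two vertices uses at least $\lfloor n^2/4\rfloor$ edges.

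**Key words:** maximum flow, pendant pair, maximum adjacency ordering, flow decomposition barrier, vital edge, pyramidal tour.

# 1 Introduction

Throughout, $G=(V,E,c)$ is an undirected graph without loops or parallel edges, with $n$ vertices, at most $m$ edges and positive edge weights $c$. For $F\subseteq E$, we write $c(F)=\sum_{e\in F}c(e)$. A *cut* is a nonempty proper subset $X$ of $V$. It *separates* two vertices if it contains exactly one of them, and an edge *crosses* $X$ if $X$ separates its ends. The total weight of the edges crossing $X$ is denoted by $c(X)$.

An *$(s,t)$-flow* $f$ sends an amount $|f(e)|\le c(e)$ along each edge $e$ in one of its two directions, and is conserved at all vertices other than $s$ and $t$. Its value $\mathrm{val}(f)$ is the net amount leaving $s$. We say that $f$ *uses* $e$ if $f(e)\ne0$. The largest value $\lambda(s,t)$ of an $(s,t)$-flow equals the least $c(X)$ over the cuts separating $s$ and $t$ [2]. An edge is *vital* for $s,t$ if deleting it decreases $\lambda(s,t)$. Every maximum $(s,t)$-flow uses all edges vital for $s,t$.

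An *augmenting sequence* for $s,t$ is a sequence of $(s,t)$-flows $0=f_0,f_1,\dots,f_N$ such that $f_N$ is maximum and each $f_i-f_{i-1}$ sends an amount $\alpha_i>0$ along a simple path $P_i$ from $s$ to $t$. A step may cancel earlier flow, and it need not saturate an edge. Any decomposition of a maximum flow into paths gives such a sequence. The *length* of a path is its number of edges.

A *maximum adjacency (MA) ordering* $v_1,\dots,v_n$ is obtained by repeatedly appending a vertex whose edges to the vertices already listed have the largest total weight. The minimum cut algorithm of Nagamochi and Ibaraki rests on the following fact.

**Lemma 1** [7, 10] *Every MA ordering satisfies $\lambda(v_{n-1},v_n)=c(\{v_n\})$.* □

A pair $s,t$ with $\lambda(s,t)=c(\{t\})$ is called *pendant*. Nagamochi, Ishii and Ibaraki [8] proved Lemma 1 by constructing an augmenting sequence of at most $m$ steps for $v_{n-1},v_n$. Tracing its paths takes $O(nm)$ time, which they reduced to $O(m\log n)$ with dynamic trees. Arikati and Mehlhorn [1] later computed a maximum flow for this pair in linear time from the ordering.

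These algorithms are free to choose their terminals. In unweighted graphs, this freedom yields very small flows. Mader [6] proved that every simple graph with an edge has adjacent vertices $s,t$ joined by $\min\{\deg s,\deg t\}$ internally disjoint paths. These paths form a maximum flow and have fewer than $2n$ edges in total. Preißer and Schmidt [9] compute disjoint paths from an MA ordering in linear time. It is therefore natural to ask whether every weighted graph also has some pair whose maximum flow needs much fewer than $m$ edges or paths, or much less than $nm$ total length.

For a *prescribed* pair, it is well known that $\Omega(m)$ paths of length $\Omega(n)$ may be needed. This is the flow decomposition barrier (see [4]). The closest result for many pairs that we know is due to Trabelsi [11, Observation 1.8]. It gives a directed graph with $n^2/16$ ordered pairs for which every maximum flow uses $\Omega(n^2)$ arcs. Other pairs of that graph have a maximum flow on a single arc. The example forces flow through one dense minimum cut. However, every undirected graph has a pendant pair, whose only minimum cut may have fewer than $n$ edges.

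We answer the question in the negative, by using many cuts that are almost minimum, each at a different scale of weights. The first result is as follows.

**Theorem 1** *For every $n\ge3$, the complete graph on $n$ vertices has positive integer weights of $O(n\log n)$ bits such that every pair of vertices has at least $\lfloor n^2/4\rfloor$ vital edges. In particular, every maximum flow between any two vertices uses more than half of the edges.*

Section 2 proves Theorem 1. Section 3 treats all densities $3n\le m\le n(n-1)/2$ for $n\ge20$, with weights of $O(m/n+\log n)$ bits. There, every augmenting sequence for every pair has $\Omega(m)$ paths of length $\Omega(n)$ (Theorem 2), which matches the upper bounds of [8].

Our graphs are weighted sums of Hamiltonian cycles. Superposing cycles to obtain a prescribed connectivity goes back to Gomory and Hu [5], and the cycles we use are special *pyramidal tours* (see [3]).

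# 2 A Proof of Theorem 1

Let $V=\{1,\dots,n\}$ with $n\ge3$. We write $S_l=\{1,\dots,l\}$ and call $v^*=n+1-v$ the *mirror image* of $v$.

For $2\le p\le n$, let $A_p$ consist of the edge $\{1,2\}$ and the edges $\{l-1,l+1\}$, $2\le l\le p-1$. Then $A_p$ is a path with vertex set $S_p$ and ends $p-1$ and $p$. For example, $A_6$ is the path $5,3,1,2,4,6$. Note that $A_{p+1}$ extends $A_p$ by one edge. For $1\le q\le n-1$, let $B_q$ be the mirror image of $A_{q^*}$. It is a path on $\{q,\dots,n\}$ with ends $q$ and $q+1$.

For $i,j\in V$ with $j\ge i+2$, define a Hamiltonian cycle $T_{ij}$ as follows:

- go from $i$ to $i+1$ along $A_{i+1}$;
- go through $i+1,i+2,\dots,j-1$ in this order;
- go from $j-1$ to $j$ along $B_{j-1}$;
- return to $i$ by the edge $\{i,j\}$.

The mirror image of $T_{ij}$ is $T_{j^*i^*}$. We call an edge a *chord* if its ends differ by at least 3. No edge of $T_{ij}$ other than $\{i,j\}$ is a chord.

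Given numbers $w(i,j)\ge0$ for $j\ge i+2$, not all zero, let $G(w)$ be the graph with weights

$$c(e)=\sum_{(i,j):\ e\in T_{ij}}w(i,j),$$

where edges of weight zero are omitted. A chord $\{i,j\}$, $i<j$, has weight exactly $w(i,j)$, and fewer than $2n$ edges are not chords. Put

$$g=\sum_{i,j}w(i,j),\qquad \sigma_i=\sum_j w(i,j),\qquad \Phi(p)=2\sum_{i\le p-2}(p-1-i)\,\sigma_i .$$

**Claim 1** *Every cut $X$ of $G(w)$ has $c(X)\ge2g$, with equality for singletons and for $S_1,\dots,S_{n-1}$. Hence $\lambda(s,t)=2g$ for all $s\ne t$, and every pair is pendant.*

**Proof:** A Hamiltonian cycle crosses every cut at least twice. It crosses exactly twice if the cut or its complement is the vertex set of a subpath. This covers singletons.

Now consider $S_l$ and $T_{ij}$, where $2\le l\le n-2$. If $l\le i+1$, then $S_l$ is the vertex set of the subpath $A_l$. If $i+1<l\le j-1$, it is the vertex set of $A_{i+1}$ extended by $i+2,\dots,l$. If $l\ge j$, its complement is the vertex set of the subpath $B_{l+1}$. Summing over the cycles proves the claim. □

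The next claim provides the almost minimum cuts. Their excess $\Phi(p)$ does not depend on the terminals, nor on any $w(i,j)$ with $i\ge p-1$.

**Claim 2** *For all vertices $s<t$ and every $p\in V$, some cut $X$ separating $s$ and $t$ satisfies*

$$p\in X\subseteq S_{\max\{s,p\}}\qquad\text{and}\qquad c(X)\le 2g+\Phi(p).$$

**Proof:** If $t>p$, take $X=S_{\max\{s,p\}}$ and apply Claim 1.

Suppose that $t\le p$. Then $s$ and $t$ both lie on $A_p$. Walk along $A_p$ from its end $p$, and stop on first reaching $s$ or $t$. Let $X$ be the set of vertices visited. It separates $s$ and $t$, and $p\in X\subseteq S_p$.

The cycle $T_{ij}$ contains $A_{\min\{i+1,p\}}$, so it misses at most $\mu_i=\max\{0,p-1-i\}$ edges of $A_p$. Hence at least $|X|-1-\mu_i$ of its edges have both ends in $X$. All degrees in $T_{ij}$ are 2, so the number of its edges crossing $X$ is at most

$$2|X|-2(|X|-1-\mu_i)=2+2\mu_i .$$

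Multiplying by $w(i,j)$ and summing gives $c(X)\le2g+\Phi(p)$. □

We will let the weights grow geometrically from both ends of $V$ toward the middle, and estimate $\Phi$ by the identity

$$\sum_{d\ge2}(d-1)\rho^{-d}=\frac1{(\rho-1)^2}\qquad(\rho>1).\tag{1}$$

Both of our constructions satisfy $w(i,j)=w(j^*,i^*)$, so that $v\mapsto v^*$ is an automorphism of $G(w)$. By applying it and exchanging the terminals if necessary, we may assume that

$$s<t\quad\text{and}\quad s\le n/2.\tag{2}$$

To prove Theorem 1, let $\rho=2n+2$ and

$$w(i,j)=\rho^{\min\{i,\,j^*\}}\qquad\text{for all } j\ge i+2.$$

The graph $G(w)$ is complete. Indeed, $\{i,j\}\in T_{ij}$ for $j\ge i+2$, the edge $\{p,p+1\}$ lies in $T_{p-1,p+2}$ for $2\le p\le n-2$, and $\{1,2\}$ and $\{n-1,n\}$ lie in all the cycles. Its weights are integers not exceeding $n^2\rho^n$. Since $\sigma_i\le n\rho^i$ and $2n\rho<(\rho-1)^2$, identity (1) gives

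$$\Phi(p)\le\frac{2n\rho^p}{(\rho-1)^2}<\rho^{p-1}.\tag{3}$$

Fix $s,t$ satisfying (2), and let $h=\lfloor n/2\rfloor$. By Claim 1, $S_s$ is a minimum cut separating $s$ and $t$. Thus the $s(n-s)$ edges crossing it are vital.

Next consider an edge $e=\{p,q\}$ with

$$s<p<q\le p^*.\tag{4}$$

Here $2\le p\le h$. If $q\ge p+2$, then $c(e)\ge w(p,q)=\rho^p$. If $q=p+1$, then $(p+2)^*\ge p-1\ge1$, and so $c(e)\ge w(p-1,p+2)=\rho^{p-1}$. In both cases, $c(e)>\Phi(p)$ by (3).

The cut $X$ of Claim 2 contains $p$ and lies in $S_p$, so $e$ crosses it. After $e$ is deleted, this cut has weight at most $2g+\Phi(p)-c(e)<2g$. Therefore $e$ is vital.

No edge satisfying (4) crosses $S_s$, and the number of such edges is

$$\sum_{p=s+1}^{h}(n+1-2p)=h(n-h)-s(n-s).$$

Altogether there are at least $h(n-h)=\lfloor n^2/4\rfloor$ vital edges. This proves Theorem 1. □

# 3 Augmenting Paths

A flow that uses many edges might still be reached by few augmentations, or by short ones. In this section we choose $w$ so as to exclude both possibilities, at any prescribed density.

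The chords will form stars with geometrically growing weights, and this will force many augmentations. We place the stars in two blocks that are far apart. Every pair needs both blocks, and no terminal is close to both.

**Procedure TWO-BLOCKS**

**Input:** integers $n\ge20$ and $K$ with $1\le K\le\lfloor n/10\rfloor$.

**Output:** a weighted graph $G_{n,K}$.

```
1  begin
2    k := ⌊n/10⌋;  M_0 := 1;  M_1 := 48·k·4^K;
3    w(i,j) := 0 for all i, j with j ≥ i+2;
4    for b = 0, 1 and r = 1, ..., K do
5      p := 3kb + r;
6      for z = 3kb+k+1, ..., 3kb+2k do
7        w(p, z*) := M_b·4^r;  w(z, p*) := M_b·4^r;
8      end; {for}
9    end; {for}
10   output G(w);
11 end. {TWO-BLOCKS}
```

In line 7 we have $p\le4k$ and $z\le5k\le n/2$. Hence $z^*>n/2$ and $z^*-p\ge k+1\ge3$. The procedure thus assigns weights to $4Kk$ distinct chords, and $G_{n,K}$ has fewer than $4Kk+2n$ edges.

The chords created for a given $b$ form *block $b$*. We call $p=3kb+r$ the $r$-th *center* of block $b$. Its *star* $F_p$ consists of the $k$ chords $\{p,z^*\}$. Each of them has weight $M_b4^r$, so $c(F_p)=\sigma_p=kM_b4^r$. We also have

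$$2g\le\tfrac{16}{3}\,k(1+M_1)4^K\le6kM_14^K.\tag{5}$$

In particular, all edge weights are integers of magnitude $O(n^216^K)$.

**Claim 3** *Let $s,t$ satisfy (2), let $p$ be a center, and let $f$ be an $(s,t)$-flow in $G_{n,K}$ with $\mathrm{val}(f)\ge2g-\sigma_p/6$. Then*

$$\sum_{e\in F_p}|f(e)|\ge\sigma_p/2.$$

*In particular, $f$ uses at least $k/2$ edges of $F_p$.*

**Proof:** We first show that $\Phi(p)\le\sigma_p/3$. A vertex $i<p$ with $\sigma_i>0$ is either an earlier center of the same block or, when $p$ is in block 1, the smaller end of a chord of block 0.

By (1) with $\rho=4$, the earlier centers of the same block contribute at most $2\sigma_p/9$ to $\Phi(p)$. The chords of block 0 have total weight at most $\frac83k4^K$, and $p-1-i\le4k$. Thus, when $p$ is in block 1, they contribute at most

$$2\cdot4k\cdot\tfrac83k4^K=\frac{4kM_1}{9}\le\frac{\sigma_p}{9}.$$

This gives $\Phi(p)\le\sigma_p/3$.

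Now take the cut $X$ of Claim 2. Since $\max\{s,p\}\le n/2$, every edge of $F_p$ crosses $X$. The whole flow passes through this cut, so

$$\mathrm{val}(f)\le c(X)-c(F_p)+\sum_{e\in F_p}|f(e)|\le 2g-\tfrac23\sigma_p+\sum_{e\in F_p}|f(e)|.$$

Comparing this with $\mathrm{val}(f)\ge2g-\sigma_p/6$ proves the inequality. The last statement follows because each edge of $F_p$ has weight $\sigma_p/k$. □

**Lemma 2** *For any two distinct vertices of $G_{n,K}$, every augmenting sequence has at least $3Kk/32$ steps whose paths have length at least $k/4$.*

**Proof:** Assume (2). We first find a block far from $s$. Define the *depth* of a vertex $v$ to be $\min\{v,v^*\}$, and let $\varphi(v)$ be the point of the interval $[2k,3k]$ nearest to this depth. Both ends of a chord of block 0 have $\varphi=2k$, and both ends of a chord of block 1 have $\varphi=3k$. Along any other edge, $\varphi$ changes by at most 2.

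Choose $b=0$ if $\varphi(s)\ge5k/2$, and $b=1$ otherwise. To reach a chord of block $b$ from $s$, a path must change $\varphi$ by at least $k/2$. It therefore has length at least $k/4$.

It remains to count the steps that use block $b$. Let the sequence be $f_0,\dots,f_N$, with paths $P_i$ and amounts $\alpha_i$. For $1\le r\le K$, put $u_r=M_b4^r$, and let $I_r$ be the set of indices $i$ such that $P_i$ contains an edge of the star $F_{3kb+r}$. A simple path contains at most two edges of a star. Applying Claim 3 to $f_N$, we obtain

$$\frac{ku_r}{2}\le\sum_{e\in F_{3kb+r}}|f_N(e)|\le2\sum_{i\in I_r}\alpha_i .$$

Divide by $2u_r$ and sum over $r$. With $I=I_1\cup\dots\cup I_K$, this gives

$$\frac{Kk}{4}\le\sum_{i\in I}\ \sum_{r:\ i\in I_r}\frac{\alpha_i}{u_r}.\tag{6}$$

Every edge $e$ of $P_i$ satisfies $\alpha_i\le|f_{i-1}(e)|+|f_i(e)|\le2c(e)$. Hence $\alpha_i\le2u_r$ for the least $r$ with $i\in I_r$. The inner sum in (6) is then at most $2(1+\frac14+\frac1{16}+\cdots)=\frac83$. It follows that $|I|\ge3Kk/32$. □

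**Theorem 2** *Let $n\ge20$ and $3n\le m\le n(n-1)/2$. There is a connected graph with $n$ vertices, at most $m$ edges and positive integer weights of $O(m/n+\log n)$ bits in which every pair of distinct vertices $s,t$ has the following properties. The implied constants are absolute.*

*(a) Every augmenting sequence for $s,t$ has $\Omega(m)$ steps whose paths have length $\Omega(n)$.*

*(b) For $0<\varepsilon\le1/36$, every $(s,t)$-flow of value at least $(1-\varepsilon)\lambda(s,t)$ uses $\Omega(\min\{m,\ n\log(1/\varepsilon)\})$ edges. In particular, every maximum $(s,t)$-flow uses $\Omega(m)$ edges.*

**Proof:** Let $K=\lceil m/(10n)\rceil$. The integer $k=\lfloor n/10\rfloor$ satisfies $k\ge n/20\ge m/(10n)$, so $K\le k$. The graph $G_{n,K}$ has at most

$$4Kk+2n\le m/25+2.4\,n\le m$$

edges, and its weights have $O(K+\log n)$ bits. Since $Kk\ge m/200$ and $k/4\ge n/80$, Lemma 2 gives (a).

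For (b), assume (2), and let $p$ be the $r$-th center of block 1. By (5), the flow value falls short of $2g$ by at most $6\varepsilon4^{K-r}\sigma_p$. Thus Claim 3 applies to $p$ whenever $4^{K-r}\le1/(36\varepsilon)$. The stars are edge-disjoint, so the flow uses at least

$$\frac k2\,\min\Big\{K,\ 1+\Big\lfloor\log_4\frac1{36\varepsilon}\Big\rfloor\Big\}$$

edges. This is the required bound. □

By Theorem 2, every method that builds a maximum flow from zero by augmenting paths needs $\Omega(m)$ augmentations in the worst case. If it traces or lists the paths, it needs $\Omega(nm)$ time. This holds even when the best terminals and the best paths are supplied at no cost. Thus the number of augmentations in [8] is optimal up to a constant factor, and so is the $O(nm)$ time of its explicit implementation among methods that trace their paths. For $m=O(n\log n)$, the examples have polynomially bounded weights.

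In a contraction algorithm for minimum cuts, a flow whose value equals the minimum weighted degree already justifies contracting its terminals. By Claim 1, such a flow is maximum in our graphs, so the lower bounds apply to these weaker certificates too. They concern explicit flows and paths, and do not rule out implicit representations such as the vertex potentials of [11].

Finally, no other choice of $w$ improves the leading constant in Theorem 1.

**Remark 1** *For every $w$, one of the pairs $1,2$ and $n-1,n$ has at most $|E|/2+5n$ vital edges in $G(w)=(V,E,c)$.*

**Proof:** Let a chord $\{i,j\}$, $i<j$, be vital for $1,2$. Then it crosses a cut $X\ni i$ that separates 1 and 2 and has $c(X)<2g+w(i,j)$. Consequently, every $T_{ab}$ with $w(a,b)\ge w(i,j)$ crosses $X$ exactly twice. For $T_{ij}$ the two crossing edges are $\{1,2\}$ and $\{i,j\}$, so $X=\{i,i-2,i-4,\dots\}\cap V$.

Suppose that $a+2\le i<b$. The neighbors of $i$ on $T_{ab}$ are $i-1$ and a vertex larger than $i$, and neither lies in $X$. Since $X$ also contains $i-2$, the cycle $T_{ab}$ crosses $X$ at least four times. Hence $w(a,b)<w(i,j)$. By the mirror argument, if a chord $\{a,b\}$ is vital for $n-1,n$ and $i<b\le j-2$, then $w(i,j)<w(a,b)$.

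Therefore no two chords that are vital for both pairs satisfy $a+2\le i<b\le j-2$. Divide these chords into four classes according to the parities of their smaller and larger ends. No two chords in one class satisfy $a<i<b<j$, so each class is outerplanar and has fewer than $2n$ edges. Counting also the edges that are not chords, at most $10n$ edges are vital for both pairs. The two numbers of vital edges thus sum to at most $|E|+10n$. □

We do not know whether every weighted graph has a pair with at most $m/2+O(n)$ vital edges.

## References

[1] S. R. Arikati and K. Mehlhorn, *A correctness certificate for the Stoer–Wagner min-cut algorithm*, Inform. Process. Lett., 70, 1999, 251–254.

[2] L. R. Ford and D. R. Fulkerson, Flows in Networks, Princeton University Press, 1962.

[3] P. C. Gilmore, E. L. Lawler and D. B. Shmoys, *Well-solved special cases*, in The Traveling Salesman Problem, Wiley, 1985, 87–143.

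[4] A. V. Goldberg and S. Rao, *Beyond the flow decomposition barrier*, J. ACM, 45, 1998, 783–797.

[5] R. E. Gomory and T. C. Hu, *Multi-terminal network flows*, J. Soc. Indust. Appl. Math., 9, 1961, 551–570.

[6] W. Mader, *Grad und lokaler Zusammenhang in endlichen Graphen*, Math. Ann., 205, 1973, 9–11.

[7] H. Nagamochi and T. Ibaraki, *Computing edge-connectivity in multigraphs and capacitated graphs*, SIAM J. Discrete Math., 5, 1992, 54–66.

[8] H. Nagamochi, T. Ishii and T. Ibaraki, *A simple and constructive proof of a minimum cut algorithm*, Technical report AL-54-5, Information Processing Society of Japan, 1996.

[9] J. E. Preißer and J. M. Schmidt, *Computing vertex-disjoint paths in large graphs using MAOs*, Proc. 29th ISAAC, 2018, Article 13.

[10] M. Stoer and F. Wagner, *A simple min-cut algorithm*, J. ACM, 44, 1997, 585–591.

[11] O. Trabelsi, *Rounded potentials certify exact maximum flow*, arXiv:2611.20475, 2026.
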